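\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\id}{\mathrm{I}}

\begin{document}
\title[Null-controllability of an infinite Jordan block]{A short proof of null-controllability for an infinite Jordan block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the system $\dot y_n=\lambda y_n+y_{n+1}+f_n$ in $\ell^2$, with controls of $L^2$ norm at most $\rho$. Azamov, Ibragimov, Mamayusupov and Ruziboev proved that it is locally null-controllable for all $\lambda\in\RR$ and globally null-controllable for $\lambda\le-1$, and they estimated the transfer time. We prove their theorem in a few lines with one standard explicit control, without Gramians or asymptotic stability. For $\lambda\le -1$ the time $\|\y_0\|_2^2/\rho^2$ suffices. This implies their quartic estimate for times bounded away from zero, a restriction which is implicit in their proof and cannot be dropped. We also find the largest ball about the origin that can be transferred to zero in a given time, and show that global null-controllability holds exactly when $\lambda<1$.
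\end{abstract}

\maketitle

\section{Statement of the problem}\label{sec:problem}

Expanding a controlled evolution equation in eigenfunctions leads to a countable system of ODEs, usually a diagonal one (see for example \cite{Cher, AzRuz}). Azamov, Ibragimov, Mamayusupov and Ruziboev \cite{AIMR} studied a system which does not split in this way, namely a single infinite Jordan block, under an integral constraint on the control.

Their proof of null-controllability is based on the Gramian operator. They show that it is self-adjoint, bound it from below by a small-time expansion, invert it, and estimate the inverse for large times. One borderline value of the parameter needs a separate argument, which relies on their theorem on asymptotic stability. The later work \cite{RMIK} on block diagonal systems also uses Gramians.

Global null-controllability under an integral constraint is the same property as null controllability with vanishing energy, introduced by Priola and Zabczyk \cite{PZ}. General criteria for it are proved in \cite{PZ} by means of the Riccati equation, and in \cite{PPZ} by means of a linear operator inequality.

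In this note we observe that none of these tools is needed for the theorem of \cite{AIMR}. It is enough to multiply the uncontrolled solution by $1-t/\tau$. This device is not ours. It is standard for equations whose control operator is the identity, and it appears, with a general weight and the corresponding energy estimate, in the work of Ouyang, R\"ockner and Wang on Harnack inequalities \cite[Proposition 2.1]{ORW}. We have not seen it applied to the present problem. No result from the works above is used in the proofs of our theorems.

The rest of this section contains the definitions and statements. Section \ref{sec:control} is the complete proof of the main theorem. Section \ref{sec:sharp}, which that proof does not need, examines how far the theorem can be improved. Section \ref{sec:disc} contains comments and questions.

Let $\ell^2$ be the Hilbert space of real square summable sequences $\y=(y_1,y_2,\dots)$, with norm $\|\cdot\|_2$. The shift $E\y=(y_2,y_3,\dots)$ satisfies $\|E\|\le1$. Fix $\lambda\in\RR$, put $A=\lambda\id+E$, and consider
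\begin{equation}\label{eq:syst}
\dot\y=A\y+\f,\qquad \y(0)=\y_0\in\ell^2 .
\end{equation}
For $\f\in L^2([0,\tau],\ell^2)$ the solution is
\begin{equation}\label{eq:mild}
\y(t)=e^{tA}\Big(\y_0+\int_0^te^{-sA}\f(s)\,ds\Big).
\end{equation}

Fix $\rho>0$. A control $\f$ on $[0,\tau]$ is \emph{admissible} if
\[
\|\f\|_{L^2}^2=\int_0^\tau\|\f(t)\|_2^2\,dt\le\rho^2 .
\]
A point $\y_0$ \emph{can be transferred to the origin in time} $\tau>0$ if some admissible control gives $\y(\tau)=0$. System \eqref{eq:syst} is \emph{globally null-controllable} if each $\y_0\in\ell^2$ can be transferred to the origin in some time. It is \emph{locally null-controllable} if this holds for all $\y_0$ in a neighbourhood of $0$.

The following is the main theorem of \cite{AIMR}, with a stronger item (iii).

\begin{theorem}\label{main}
\leavevmode
\begin{itemize}
\item[(i)] For every $\lambda\in\RR$, system \eqref{eq:syst} is locally null-controllable.
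\item[(ii)] For $\lambda\le-1$, it is globally null-controllable.
\item[(iii)] For $\lambda\le-1$, every $\y_0\in\ell^2$ can be transferred to the origin in any positive time $\tau\ge\|\y_0\|_2^2/\rho^2$. In particular, for any constant $\kappa>0$, the transfer is possible in any time $\tau\ge\kappa$ such that
\begin{equation}\label{eq:quartic}
\tau\ge\frac{\|\y_0\|_2^4}{\kappa\rho^4}.
\end{equation}
\end{itemize}
\end{theorem}

Item (iii) of \cite{AIMR} is the estimate \eqref{eq:quartic}, for $\lambda<-1$ and some $\kappa$ independent of $\y_0$. It is printed with no other condition on $\tau$. However, the constant $\kappa$ there is constructed from a number $\eps$ with $0<\eps\le\tau$, so for a fixed constant that proof covers the times $\tau\ge\eps$. Theorem \ref{main} with $\kappa=\eps$ gives the assertion on all of this range. If the printed statement is read with one $\kappa$ for all $\tau>0$, then it is false for small initial points:

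\begin{proposition}\label{prop:small}
Let $\lambda\in\RR$ and $\kappa>0$. No sufficiently small $\y_0\ne0$ can be transferred to the origin in time $\|\y_0\|_2^4/(\kappa\rho^4)$.
\end{proposition}

The same method leads to sharp results. Put
\[
g(\tau)=\int_0^\tau e^{-2(1+\lambda)t}\,dt .
\]

\begin{theorem}\label{sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $\lambda\in\RR$ and $\tau,R>0$. All points of the ball $\|\y_0\|_2\le R$ can be transferred to the origin in time $\tau$ if and only if $R^2\le\rho^2g(\tau)$.
\item[(b)] System \eqref{eq:syst} is globally null-controllable if and only if $\lambda<1$.
\end{itemize}
\end{theorem}

The sufficiency in (a) is a special case of \cite[Proposition 2.1]{ORW}. We have not found the necessity in (a) or the threshold in (b) in the literature. Note that this threshold is $+1$, whereas the threshold for asymptotic stability found in \cite{AIMR} is $-1$.

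\section{Null-controllability}\label{sec:control}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\|E\|\le1$, the exponential series gives
\begin{equation}\label{eq:growth}
\|e^{tA}\|=e^{\lambda t}\|e^{tE}\|\le e^{(1+\lambda)t}\qquad(t\ge0).
\end{equation}
Given $\y_0\in\ell^2$ and $\tau>0$, take
\begin{equation}\label{eq:control}
\f(t)=-\frac1\tau\,e^{tA}\y_0,\qquad 0\le t\le\tau .
\end{equation}
The integrand in \eqref{eq:mild} is then the constant $-\y_0/\tau$. Hence $\y(t)=(1-t/\tau)e^{tA}\y_0$ and $\y(\tau)=0$. By \eqref{eq:growth},
\begin{equation}\label{eq:energy}
\|\f\|_{L^2}^2\le\frac{\|\y_0\|_2^2}{\tau^2}\int_0^\tau e^{2(1+\lambda)t}\,dt .
\end{equation}

For $\tau=1$, this shows that $\f$ is admissible whenever $\|\y_0\|_2\le\rho e^{-|1+\lambda|}$, which proves (i).

For $\lambda\le-1$, the integral in \eqref{eq:energy} is at most $\tau$, so $\f$ is admissible whenever $\tau\ge\|\y_0\|_2^2/\rho^2$. This proves (ii) and the first assertion of (iii). Multiplying \eqref{eq:quartic} by the inequality $\tau\ge\kappa$ gives $\tau^2\ge\|\y_0\|_2^4/\rho^4$, so the second assertion follows from the first.
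\end{proof}

\section{Sharpness}\label{sec:sharp}

By \eqref{eq:mild}, the condition $\y(\tau)=0$ is equivalent to
\begin{equation}\label{eq:moment}
\y_0=-\int_0^\tau e^{-tA}\f(t)\,dt .
\end{equation}
We shall also use the adjoint $E^*\y=(0,y_1,y_2,\dots)$, for which $EE^*=\id$.

\subsection{The transfer time}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Let $\y_0\ne0$ be so small that $\tau=\|\y_0\|_2^4/(\kappa\rho^4)\le1$. If an admissible control satisfies \eqref{eq:moment}, the Cauchy--Schwarz inequality gives
\[
\|\y_0\|_2\le e^{\|A\|}\sqrt\tau\,\rho=\frac{e^{\|A\|}\|\y_0\|_2^2}{\rho\sqrt\kappa}.
\]
This is impossible when $\|\y_0\|_2<\rho\sqrt\kappa\,e^{-\|A\|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(a)]
\textbf{Sufficiency.} Following \cite{ORW}, we insert a weight in \eqref{eq:control}:
\begin{equation}\label{eq:weighted}
\f(t)=-\frac{e^{-2(1+\lambda)t}}{g(\tau)}\,e^{tA}\y_0 .
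\end{equation}
Then \eqref{eq:moment} holds by the definition of $g$. By \eqref{eq:growth} we have $\|\f(t)\|_2\le e^{-(1+\lambda)t}\|\y_0\|_2/g(\tau)$, and so $\|\f\|_{L^2}^2\le\|\y_0\|_2^2/g(\tau)$. This is at most $\rho^2$ if $\|\y_0\|_2^2\le\rho^2g(\tau)$.

\textbf{Necessity.} Write $A^*=(1+\lambda)\id+D$, where $D=E^*-\id$ and $\|D\|\le2$. Let $\z_n$ be the unit vector whose first $n$ coordinates equal $1/\sqrt n$ and whose other coordinates vanish. Then $\|D\z_n\|_2=\sqrt{2/n}$, so for $0\le t\le\tau$
\[
\|e^{-tD}\z_n\|_2\le1+\sqrt{\frac2n}\sum_{k\ge1}\frac{t^k2^{k-1}}{k!}\le1+\frac{e^{2\tau}}{\sqrt n}.
\]
Suppose that an admissible control $\f$ transfers $\y_0=R\z_n$ to the origin in time $\tau$. Taking the scalar product of \eqref{eq:moment} with $\z_n$ and using the Cauchy--Schwarz inequality, we get
\[
R=-\int_0^\tau e^{-(1+\lambda)t}\langle\f(t),e^{-tD}\z_n\rangle\,dt
\le\Big(1+\frac{e^{2\tau}}{\sqrt n}\Big)\rho\sqrt{g(\tau)} .
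\]
If the whole ball can be transferred, this holds for every $n$, and hence $R^2\le\rho^2g(\tau)$.
\end{proof}

\begin{remark}
For $\lambda<-1$, the least time which serves the whole ball of radius $R$ is therefore
\[
\frac1{2|1+\lambda|}\log\Big(1+2|1+\lambda|\frac{R^2}{\rho^2}\Big).
\]
For $\lambda=-1$ it is $R^2/\rho^2$, the time given by Theorem \ref{main}.

The proof in \cite{AIMR} passes through a logarithmic estimate as well, which in our notation reads $\|\y_0\|_2^4\le\kappa g(\tau)\rho^4$. There $\kappa$ plays the role of a lower bound for the Gramian at time $\tau$, so that the ball of radius $\rho\sqrt\kappa$ can be transferred in that time. By (a), every such constant satisfies $\kappa\le g(\tau)$. Their condition thus implies $\|\y_0\|_2^2\le\rho^2g(\tau)$, and (a) recovers this finer estimate too.
\end{remark}

\subsection{The range of global null-controllability}

Two familiar ideas enter here. The use of analyticity to show that a family of eigenvectors has dense span comes from linear dynamics \cite{GS, DSW}. The obstruction for $\lambda\ge1$ is an explicit dissipation inequality, of the kind studied in \cite{PPZ}.

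\begin{proof}[Proof of Theorem \ref{sharp}(b)]
\textbf{The case $\lambda<1$.} The interval $J=(-1,\min\{1,-\lambda\})$ is not empty. For $\theta\in J$, the vector $\Theta_\theta=(1,\theta,\theta^2,\dots)\in\ell^2$ is an eigenvector of $A$ with eigenvalue $\lambda+\theta<0$. Hence $\sup_{t\ge0}\|e^{tA}\vv\|_2<\infty$ for every $\vv$ in the linear span $V$ of these vectors.

The subspace $V$ is dense. Indeed, if $\z\perp V$, then the function $\sum_{n\ge1}z_n\theta^{n-1}$ is analytic on $(-1,1)$ and vanishes on $J$, so $\z=0$.

Given $\y_0\in\ell^2$, write $\y_0=\vv+\ww$ with $\vv\in V$ and $\|\ww\|_2\le\frac12\rho e^{-|1+\lambda|}$. Put $M=\sup_{t\ge0}\|e^{tA}\vv\|_2$ and $\tau=\max\{1,4M^2/\rho^2\}$. The control \eqref{eq:control} for the point $\vv$ and the time $\tau$ has norm at most $M/\sqrt\tau\le\rho/2$. The control \eqref{eq:control} for the point $\ww$ and the time $1$, extended by zero to $[0,\tau]$, has norm at most $\rho/2$ by \eqref{eq:energy}. Their sum is admissible and satisfies \eqref{eq:moment}.

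\textbf{The case $\lambda\ge1$.} Put $B=\id+E$, so that $A=(\lambda-1)\id+B$. From $EE^*=\id$ we get $BB^*=B+B^*$, that is, $2\langle B\z,\z\rangle=\|B^*\z\|_2^2$ for all $\z\in\ell^2$.

Let an admissible control $\f$ transfer $\y_0$ to the origin in time $\tau$. The function $\z(t)=B\y(t)$ is absolutely continuous and $\dot\z=A\z+B\f$ almost everywhere. Therefore
\[
\frac d{dt}\|\z\|_2^2=2(\lambda-1)\|\z\|_2^2+\|B^*\z\|_2^2+2\langle B^*\z,\f\rangle\ge-\|\f\|_2^2 .
\]
Since $\z(\tau)=0$, integration over $[0,\tau]$ gives $\|B\y_0\|_2\le\rho$. The point $\y_0=(2\rho,0,0,\dots)$ has $B\y_0=\y_0$, so it cannot be transferred to the origin in any time.
\end{proof}

\section{Discussion of the results and further questions}\label{sec:disc}

The only property of the shift used in Section \ref{sec:control} is $\|E\|\le1$, and no scalar product appears there. Theorem \ref{main} and its proof therefore remain valid in $\ell^p$ for every $1\le p\le\infty$, with $\|\cdot\|_p$ in place of $\|\cdot\|_2$ for both states and controls. This includes $\ell^\infty$ with $\lambda=-1$. In that case $(1,1,\dots)$ is an equilibrium, so one cannot wait for the uncontrolled solution to become small.

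The control \eqref{eq:control} can be written as the feedback $\f(t)=-\y(t)/(\tau-t)$ for $t<\tau$, which does not involve $A$. The price of this simplicity is that, unlike the Gramian control, it need not have minimal energy for a given initial point. Its weighted version \eqref{eq:weighted} is optimal for balls, in the sense of Theorem \ref{sharp}(a).

For $-1<\lambda<1$ the system is globally null-controllable although $A$ has positive eigenvalues. This range lies outside the sufficient condition of \cite[Theorem 1.7]{PPZ}, which requires the spectrum to be in the closed left half-plane. Shifts are a familiar source of examples in which spectral criteria fail, and we claim only the exact threshold for the present system. In this range $g$ is bounded, so by Theorem \ref{sharp}(a) no single time serves all points of a sufficiently large ball. One may ask how the minimal time then depends on $\y_0$.

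Finally, formula \eqref{eq:control} uses the fact that the control acts on every coordinate. It does not settle the question, raised in \cite{AIMR}, of systems whose controls take values in a proper subspace of $\ell^2$.

\end{document}
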